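\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title{Prior-Independent Precomputation for Gaussian Process Regression\\ on Any Dataset at Near-Optimal Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse variational Gaussian process regression revisits all $N$ training points whenever the prior changes. Precomputation avoids this, but existing schemes fix the features in advance, which restricts the prior and can require far more features than the best choice for the problem at hand. We remove both drawbacks in any fixed dimension, with no assumption on the inputs. After a near-linear precomputation that does not involve the prior, we can take any covariance function that is analytic away from the diagonal and has a smooth variance, stationary or not, and reduce the data to $\Ot(M_\star)$ pseudo-observations in $\Ot(M_\star)$ time. Here $M_\star$ is the number of features needed by the best sparse approximation for that dataset and that prior, up to a constant factor in the tolerance. A true variational bound is then evaluated in $\Ot(M_\star^3)$ time, and this extends to quasi-periodic priors with unknown frequencies. We also show that stationarity can replace smoothness altogether. For every spectral measure on a tabulated band of polynomial size, and every $\gamma>0$, the log marginal likelihood can be evaluated from integrated Fourier features in time $\Ot(N^\gamma r^{O(1/\gamma)})$, where $r$ is the numerical rank of the covariance matrix. With neither smoothness nor stationarity, $\Omega(N)$ bits must be read even at rank one.
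\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard tool for spatial and temporal data. Much of its cost lies in choosing the prior, since each candidate covariance function needs its own marginal likelihood, at $O(N^3)$ cost for $N$ observations. Sparse variational regression \citep{titsias2009} lowers this to $O(NM^2)$ with $M$ inducing features, and $M$ can often be much smaller than $N$ \citep{burt2019,burt2020}. The factor $N$ remains because the features depend on the prior, so each new prior needs a new pass over the data.

One remedy is to design features that do not depend on the hyperparameters, and to compute their sufficient statistics once \citep{hensman2018,dutordoir2020,cunningham2023}. The integrated Fourier features (IFF) of \citet{cheema2024} do this for stationary priors with a smooth spectral density, at the price of an objective that is only approximately a lower bound. Those authors describe the ideal as a method that removes the factor $N$ for any dataset and any prior, and they set it aside as too much to expect. They name three directions for further work: non-stationary priors, quasi-periodic priors, and methods that exploit structure in the data.

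Fixed features are poorly suited to all three. They must serve every prior that the search may visit, so each step pays for the whole family. A regular grid of features also pays for the whole bounding box, even if the inputs lie in clusters or along tracks. The natural benchmark is instead the number $M_\star$ of features needed by the best sparse approximation for the given inputs and the current prior.

In this work we fix a \emph{summary of the data} in advance, and let the features change. For a broad class of priors, we show that near-optimal features can be found, and their variational bound evaluated, by reading a small part of that summary. We then determine how much of this survives without any smoothness.

Section~\ref{sec:background} reviews sparse variational regression and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the construction and the results, whose full proofs are in the appendices. Our contributions, all for arbitrary inputs in fixed dimension, are the following.
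\begin{itemize}
\item After $\Ot(N)$ precomputation, any prior that is smooth off the diagonal yields a pseudo-dataset of size $\Ot(M_\star)$ in time $\Ot(M_\star)$, and a true variational bound in time $\Ot(M_\star^3)$ (Theorem~\ref{thm:main}). This covers the Mat\'ern, squared exponential and rational quadratic kernels, and standard non-stationary versions of them.
\item With an additional table of Fourier sums, the same cubic cost holds for spectral mixtures and other quasi-periodic priors whose frequencies are not known in advance (Theorem~\ref{thm:qp}).
\item For every stationary prior on the tabulated band, with no regularity at all, the dependence on $N$ can be reduced to an arbitrarily small power while the dependence on the rank stays polynomial (Theorem~\ref{thm:stat}). For unrestricted priors this is impossible (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Background}\label{sec:background}

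We consider the model
\begin{equation}\label{eq:model}
f\sim\mathcal{GP}(0,k),\qquad y_n=f(x_n)+\rho_n,\qquad \rho_n\sim\mathcal N(0,\sigma^2)\ \text{independently},
\end{equation}
where $x_1,\dots,x_N\in[0,1)^D$ are arbitrary and may repeat. We divide $y$ by $\sigma$ and $k$ by $\sigma^2$, so that $\sigma=1$. Everything we store is homogeneous in $y$, so $\sigma$ need not be known in advance. Let $K=[k(x_n,x_{n'})]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $\Lcal=\log\mathcal N(y\,|\,0,K+I)$.

Let $u\in\R^M$ be centred, jointly Gaussian with $f$ and independent of the noise. For example, $u$ may consist of noisy values of $f$, or of an additive component of $f$. The collapsed bound of \citet{titsias2009} is
\[
\F=\log\mathcal N(y\,|\,0,Q+I)-\tfrac12t,\qquad Q=K_{fu}K_{uu}^{-1}K_{uf},\qquad t=\tr(K-Q).
\]
The gap $\Lcal-\F$ is the KL divergence from the approximate to the exact posterior of $(f,u)$. From $0\preceq Q\preceq K$, \citet[Lemmas 1 and 2]{burt2019} obtain
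\begin{equation}\label{eq:burt}
0\le\Lcal-\F\le\tfrac12t\,(1+\|y\|^2)\quad\text{for all }y,\qquad\quad \tfrac12t\le\E_y[\Lcal-\F]\le t.
\end{equation}
In the second statement $y$ follows \eqref{eq:model}, and $u$ is chosen without reference to $y$. Since $Q$ has rank at most $M$, we have $t\ge\sum_{i>M}\lambda_i$. Our benchmark is therefore
\begin{equation}\label{eq:mstar}
M_\star(\delta)=\min\Big\{M\ge1:\ \sum_{i>M}\lambda_i\le\delta\Big\}.
\end{equation}
An expected gap of $\delta$ needs at least $M_\star(2\delta)$ features, if it needs any. It is attained by $M_\star(\delta)$ eigenvector features.

\paragraph{Cost model.} We count operations on real numbers, including rounding and elementary functions, and one evaluation of $k$ costs one unit. A scale $\Gamma\ge\max(N,4)$ is fixed before the precomputation, and we require
\[
k(x,x)\le\Gamma,\qquad \delta\ge1/\Gamma .
\]
Claims about the numerical accuracy of a computed $\F$ also assume $\|y\|^2\le\Gamma$. Typically $\Gamma$ is a power of $N$. The notation $\Ot$ hides powers of $\log\Gamma$, and constants depending on $D$ and on the constant $\kappa$ of Section~\ref{sec:conv}. ``With high probability'' means with probability at least $1-1/\Gamma$ over fresh random choices made after the prior is given. The priors may therefore be chosen adaptively.

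\section{Related Work}\label{sec:related}

Earlier methods provide one of two things:
\begin{enumerate}
\item a cost per prior that is independent of $N$, for a feature space fixed in advance, or
\item a near-optimal number of features for each instance, at a cost per prior of at least $N$.
\end{enumerate}
We know of no earlier method that provides both.

\paragraph{Fixed features.} Besides the variational methods above, \citet{yadav2021} precompute the sufficient statistics of kernel interpolation on a grid. \citet{shustin2022}, \citet{greengard2021} and \citet{greengard2022} do so for quadrature rules in the frequency domain, the last two using the non-uniform FFT. \citet{khan2024} compress a parametric kernel jointly in its inputs and hyperparameters, with an online stage independent of $N$. In each case the cost is set by a grid or by a whole family of priors. \citet{kielstra2024} treat common non-stationary kernels with matrix-vector products that cost $\Ot(N)$ each.

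The loss from fixing the features can be total. Take $N$ even, $x_n=(n-1)/N$ and $k(x,x')=\cos 2\pi\omega(x-x')$ for integers $0<\omega<N/2$. Each $K$ has two non-zero eigenvalues, both $N/2$, and the ranges for different $\omega$ are orthogonal. If $t<N/2$ then $Q$ and $K$ have the same range. So a fixed feature space needs dimension $N-2$, although $M_\star\le2$ for each prior.

\paragraph{Choosing inducing points.} Determinantal sampling \citep{burt2020}, ridge leverage scores \citep{musco2017} and randomly pivoted Cholesky \citep{chen2022} give guarantees relative to the spectrum of an arbitrary $K$. They read at least $NM$ entries of it for each prior. \citet{schafer2021} obtain low-rank approximations of optimal order in near-linear time, for Green's functions of elliptic operators and evenly spread inputs. \citet{terenin2022} take inducing points from a cover tree and replace clusters by their means. Our pseudo-dataset can be seen as a high-order, randomised version of theirs.

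\paragraph{Stationary kernels.} Leverage sampling of frequencies was analysed by \citet{avron2017}. \citet{avron2019} give a universal sampling distribution on an interval for all spectral measures, and \citet{erdelyi2020} give data-oblivious frequencies for one-dimensional Gaussian and Cauchy kernels. \citet{musco2024} approximate positive semidefinite Toeplitz matrices in sublinear time. In the last three works, either the inputs or the spectrum are regular. In Theorem~\ref{thm:stat} both are arbitrary.

\paragraph{Borrowed tools.} We use tree summation \citep{barnes1986}, statistics cached at tree nodes \citep{deng1995} and greedy tree approximation \citep{binev2004}. Our cubature rules use Carath\'eodory reduction \citep{litterer2012,maalouf2019}, made unbiased in the spirit of balanced sampling \citep{deville2004}. The Fourier tables are a non-uniform FFT \citep{dutt1993}, and the counting argument behind our landmarks is the usual one for dissociated sets \citep{tao2006}.

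\section{Prior-Independent Precomputation}\label{sec:main}

Let $\Pol_p$ denote the polynomials of total degree at most $p$. We organise the data in the tree of non-empty dyadic cubes of levels $0,\dots,J$, where $p,J=O(\log\Gamma)$. A \emph{cut} is a set of nodes that partitions the data. For a node $c$, let $\|g\|_c^2=\sum_{x_n\in c}g_n^2$, and let $P_c$ be the orthogonal projection onto $\Pol_p$, regarded as a space of vectors indexed by the data in $c$.

A \emph{rule} for $c$ is a vector $w\ge0$, indexed by the data in $c$, with at most $\dim\Pol_{2p}$ non-zero entries and
\[
\sum_{x_n\in c}w_n\,\pi(x_n)=\sum_{x_n\in c}\pi(x_n)\qquad\text{for all }\pi\in\Pol_{2p}.
\]
At each node we store an orthonormal basis for the range of $P_c$, the vector $P_cy$, the residual $\|y-P_cy\|_c^2$, and a probability distribution over rules under which $\E\,w_n=1$ for every $n$. This takes deterministic time $\Ot(N)$ (Lemma~\ref{lem:rules}).

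A cut, with one rule for each of its nodes, defines a \emph{pseudo-dataset}. It has an observation at $x_n$ whenever $w_n>0$, with target $(P_cy)_n$ and noise variance $1/w_n$. Writing $\|g\|_w^2=\sum_nw_ng_n^2$, we normalise its likelihood as
\begin{equation}\label{eq:pseudo}
\tilde\ell(f)=(2\pi)^{-N/2}\exp\Big(-\frac12\sum_{c\in\text{cut}}\big(\|y-P_cy\|_c^2+\|P_cy-f\|_w^2\big)\Big).
\end{equation}
Let $\tilde p(f|y)$ be the resulting posterior and let $\tilde\Lcal=\log\E_f\,\tilde\ell(f)$. Up to an explicit additive constant in $\tilde\Lcal$, these are the outputs of exact GP regression on the pseudo-dataset with the original prior.

\subsection{Convergence}\label{sec:conv}

We call a covariance function on $[0,1)^D$ \emph{regular} if the following hold for a constant $\kappa\ge1$.

\paragraph{A1} For every dyadic cube $c$, every $z$ whose $\ell^\infty$ distance from $c$ is at least the side of $c$, and every $p$, the function $k(\cdot,z)$ is within $\Gamma e^{-p/\kappa}$ of $\Pol_p$, uniformly on $c$.

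\paragraph{A2} For every $p$, the variance $x\mapsto k(x,x)$ is within $\Gamma e^{-p/\kappa}$ of $\Pol_p$, uniformly on $[0,1)^D$.

\paragraph{A3} $\E(f(x)-f(x'))^2\le\Gamma\,\|x-x'\|_\infty^{1/\kappa}$.

\medskip
A1 is the usual hypothesis of fast summation. By Chebyshev approximation, it holds if $k(\cdot,z)$ extends to a bounded holomorphic function on a complex neighbourhood of $c$ whose width is proportional to the side $h$ of $c$.

Consider a mixture $\int e^{-s\|x-z\|^2}\,d\pi(s)$ with $\pi\ge0$, such as a Mat\'ern, squared exponential or rational quadratic kernel. For complex $x$ within distance $h/2$ of $c$ we have $\mathrm{Re}\sum_d(x_d-z_d)^2\ge0$, so the extension is bounded by the variance, whatever the lengthscale. The lengthscale enters only through $\Gamma$ in A3, and so only logarithmically. The same argument in a thinner neighbourhood covers analytic bi-Lipschitz input warpings and the kernel of \citet{gibbs1997} with a positive analytic lengthscale function. Sums, products and analytic changes of amplitude also preserve regularity, after enlarging $\kappa$ and $\Gamma$.

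We assume no lower bound on the spectrum of $k$, and nothing about the inputs. Even so, the tree always contains a near-optimal subspace. Define the local error $e(c)=\E\|f-P_cf\|_c^2$.

\begin{lemma}\label{lem:structure}
Let $k$ be regular and $M\ge M_\star(\delta)$. By splitting at most $2\cdot3^DJM$ nodes, starting from the root, one can reach a cut with $\sum_ce(c)\le3\delta$.
\end{lemma}

\begin{theorem}\label{thm:main}
After the $\Ot(N)$ precomputation, let a regular $k$ and a tolerance $\delta$ be given, and write $M_\star=M_\star(\delta)$. There is an algorithm, which is not told $M_\star$, that with high probability returns in time $\Ot(M_\star)$ a pseudo-dataset of size $\Ot(M_\star)$. Its locations and weights do not depend on $y$. Every pseudo-dataset that it returns has the following properties.
\begin{enumerate}
\item[(a)] For $y$ drawn from \eqref{eq:model},
\[
\E_y\,D_{KL}\big(p(f|y)\,\|\,\tilde p(f|y)\big)\le13\delta,\qquad \E_y|\Lcal-\tilde\Lcal|\le13\delta+11\sqrt\delta .
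\]
\item[(b)] Let $u$ be the values of $f$ at its locations, with independent jitter of variance $\Gamma^{-3}$. Then $t\le27\delta$, and so $\E_y[\Lcal-\F]\le27\delta$. If there are $M$ locations, $\F$ can be evaluated to within $1/\Gamma$ in time $\Ot(M^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Some $2M_\star$ columns of $K$ are nearly as good as its leading eigenvectors. Each column is singular at only one point, so refining the tree towards these points makes all of them piecewise polynomial. This gives Lemma~\ref{lem:structure}. To find a good cut without knowing the columns, we draw a rule at each node that we visit. The error that this rule would contribute can be computed in $\Ot(1)$ time, and its mean is exactly $2e(c)$. Splitting the nodes with large error then finds, and certifies, a cut that is nearly as good. See Appendix~\ref{app:regular}.
\end{proof}

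\begin{remark}
By \eqref{eq:burt}, the number of features is optimal on every instance, up to logarithmic factors and a constant factor in $\delta$. Part (a) is a reduction: any solver for heteroscedastic GP regression can be run on $\Ot(M_\star)$ points in place of $N$. Even for a single prior, the theorem selects near-optimal inducing points in total time $\Ot(N)$, whatever their number.
\end{remark}

\begin{remark}
The cost adapts to structure in the data. Suppose that the inputs can be covered by $O(h^{-d})$ cubes of side $h$, for every $h\le1$. A fixed Mat\'ern process of non-integer order $\nu$ is within mean square $O(h^{2\nu})$ of a random polynomial on each cube. Hence $M_\star=O(1+(N/\delta)^{d/2\nu})$, and the exponent involves $d$ in place of $D$.
\end{remark}

\subsection{Quasi-periodic priors}

A rapidly oscillating kernel does not satisfy A1 with a fixed $\kappa$. To treat such kernels, fix an integer $1\le B\le\Gamma$ and put
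\[
\Lambda=[-B,B]^D,\qquad T=B^D .
\]
Up to a constant, $T$ is the number of Fourier features on a Nyquist grid over $\Lambda$. The choice $T\approx N$ covers all frequencies up to the Nyquist frequency of a regular design of the same size.

\begin{theorem}\label{thm:qp}
There is a precomputation of cost $\Ot(N+T)$ with the following property. Let
\[
k(x,x')=\sum_{h=1}^H\cos\big(2\pi\omega_h^\top(x-x')\big)\,k_h(x,x'),
\]
where $H\le\Gamma$, the $k_h$ are regular covariance functions and $\omega_h\in\Lambda$. Given these components and $\delta$, with high probability we can find $\Ot(HM_\star)$ inducing variables with $t\le54H\delta$, and evaluate $\F$ to within $1/\Gamma$, in time $\Ot(H^3M_\star^3)$. Here $M_\star=M_\star(\delta)$ is that of $k$.
\end{theorem}

This includes spectral mixture kernels \citep{wilson2013}, their limits with infinite lengthscales, in which the spectrum is discrete, and versions with non-stationary envelopes. The proof is in Appendix~\ref{app:regular}.

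\subsection{Arbitrary stationary priors}\label{sec:stat}

Now let $k(x,x')=\int e^{2\pi i\xi^\top(x-x')}\mu(d\xi)$, where $\mu$ is \emph{any} finite symmetric measure. We access the prior through
\begin{equation}\label{eq:oracle}
I(A,\tau)=\int_Ae^{2\pi i\xi^\top\tau}\mu(d\xi),\qquad A\text{ a product of intervals},\quad\tau\in\R^D,
\end{equation}
and count each such value as one operation. Up to conjugation, this is the covariance between $f(\tau)$ and an unnormalised integrated Fourier feature on $A$. It is explicit for spectral lines, piecewise polynomial densities on boxes, and axis-aligned Gaussians.

Let $K^\Lambda\preceq K$ be the covariance matrix obtained by restricting $\mu$ to $\Lambda$. Put $\eta=\Gamma^{-a}$, for a large constant $a$ depending only on $D$. Let $r$ be the number of eigenvalues of $K^\Lambda$ above $\eta$, or $1$ if there are none. Then $r\le M_\star(\eta)$.

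\begin{theorem}\label{thm:stat}
For each integer $1\le j\le\log_2\Gamma$ there is a precomputation of expected cost $\Ot(N+T)$ with the following property. Given any $\mu$, in time
\[
\Ot\big(T^{1/j}r^2+(c_0\,r\log\Gamma)^{6j-3}\big),\qquad c_0=c_0(D),
\]
we can find inducing variables with $t\le N\mu(\R^D\setminus\Lambda)+\Gamma^{-2}$ and, with high probability, evaluate $\F$ to within $1/\Gamma$. In particular, if $\mu$ is supported on $\Lambda$, then for every $y$ with $\|y\|^2\le\Gamma$ the result is with high probability within $2/\Gamma$ of $\Lcal$.
\end{theorem}

When $\Gamma$ is polynomial in $N$, a constant $j$ gives the time $\Ot(N^\gamma r^{O(1/\gamma)})$ for any $\gamma>0$. If also $r=N^{o(1)}$, a slowly growing $j$ gives $N^{o(1)}$.

The difficulty is that low rank need not have a geometric cause. Inputs on the lattice $\mathbb Z/L$ and spectral lines on $L\mathbb Z$ give rank one, however many there are. Adding a few inputs off the lattice, and a few lines of mass $1/N$ off the dual lattice, keeps the rank small but can change $\Lcal$ by a constant. Plain sampling of the inputs, or of $\mu$, will miss these additions.

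\begin{proof}[Proof sketch]
By counting sums, any dataset contains $\Ot(T^{1/j})$ landmarks such that every input is a signed sum of $2j-1$ of them, up to a small remainder. Since $e^{2\pi i\xi^\top x}$ turns sums into products, pivots that approximate the landmarks give, through their own signed sums, inducing points that approximate every input. These inducing points provide leverage scores for sampling narrow frequency bins. Treating each exponential as constant on a bin, as in IFF, expresses all the required statistics through Fourier sums of the data, which we look up. See Appendix~\ref{app:stat}.
\end{proof}

\begin{remark}
Taylor expansion on cubes of side $1/B$ shows that $r=\Ot(T)$ always, and for $j=1$ the proof uses $\Ot(r)$ inducing variables. In one dimension, the tail bound $\mu(|\xi|>B)=O(B^{-q})$ alone therefore gives an expected gap of $2\delta$ with $\Ot(1+(N/\delta)^{1/q})$ features. The exponent of \citet{cheema2024} is $(q+3)/2q$, under two further assumptions on the spectral density.
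\end{remark}

\subsection{Choosing the approximation parameters}

\paragraph{Choosing $M$ and the locations.} The user supplies $\delta$, and Theorem~\ref{thm:main} chooses the rest. Its bound on $t$ is certified. The first inequality of \eqref{eq:burt} then controls the gap for any targets, including those that the current prior explains badly.

\paragraph{Separate lengthscales.} To allow very different lengthscales along the axes, we build one tree for each rescaling $x_d\mapsto2^{-i_d}x_d$ with $0\le i_d\le\log_2\Gamma$. The cost is still $\Ot(N)$. If the ratios of the lengthscales are at most $\Gamma$, then in one of these trees they are at most $2$, and Theorem~\ref{thm:main} applies there.

\subsection{Limitations}

The ideal of \emph{any} prior cannot be met, even if the prior may also be preprocessed.

\begin{proposition}\label{prop:lower}
Suppose that the data and the prior are encoded separately, at unlimited cost. Suppose that an algorithm reading the two encodings estimates $\Lcal$ to within $1/5$, with probability $2/3$, for all $y\in\{0,1\}^N$ and all rank one kernels bounded by $1$. If the inputs are distinct, it reads $\Omega(N)$ bits in the worst case.
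\end{proposition}
\begin{proof}
Let $N=2n$ and $\alpha,\beta\in\{0,1\}^n$; for odd $N$, append a zero to the vectors below. Take $y=(\mathbf 1_n,\beta)$ and $k(x,x')=g(x)g(x')$, where $g$ is continuous, bounded by $1$ and has values $v=(\mathbf 1_n,\alpha)$ at the inputs. Then
\[
\Lcal=\frac{(n+\alpha^\top\beta)^2}{2(1+\|v\|^2)}-\tfrac12\log(1+\|v\|^2)-\tfrac12\|y\|^2-\tfrac N2\log2\pi .
\]
For given $\|v\|$ and $\|y\|$, the cases $\alpha^\top\beta=0$ and $\alpha^\top\beta\ge1$ differ by at least $1/2$. Two parties holding $\alpha$ and $\beta$ can exchange these norms and simulate the algorithm with shared randomness, announcing each bit that it reads. This decides set disjointness, whose randomised communication complexity is $\Omega(n)$ \citep{razborov1992}.
\end{proof}

Our results are asymptotic and assume exact arithmetic, and we report no experiments. The hidden power of $\log\Gamma$ grows with $D$. For rough priors $M_\star$ can be comparable to $N$, and then there is no saving. Tensor products of Mat\'ern kernels and the usual compactly supported kernels are singular away from the diagonal, so they fall under Theorem~\ref{thm:stat} rather than Theorem~\ref{thm:main}. Anisotropy that is not aligned with the axes enlarges $\kappa$. Finally, Theorem~\ref{thm:stat} is weaker than Theorem~\ref{thm:main} in two ways: it measures rank at a finer tolerance, and it does not reach time polynomial in $r$ and $\log N$.

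\section{Conclusions}

Precomputation does not require the features to be fixed. In fixed dimension, one near-linear summary of any dataset supports inference under a broad class of stationary, non-stationary and quasi-periodic priors, at a cost governed by the optimal rank of each. The objective remains a true lower bound. Stationarity alone is enough to reduce the dependence on $N$ to an arbitrarily small power, while some restriction on the prior is necessary.

Two questions remain. One is whether every stationary prior can be handled in time polynomial in $r$ and $\log N$. The other is how well the tree performs in practice with the low polynomial degrees that Mat\'ern priors call for.

\begin{thebibliography}{99}\small
\bibitem[Avron et~al.(2017)]{avron2017} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
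\bibitem[Avron et~al.(2019)]{avron2019} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. \emph{STOC}, 2019.
\bibitem[Barnes and Hut(1986)]{barnes1986} J.~Barnes and P.~Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. \emph{Nature}, 324, 1986.
\bibitem[Binev and DeVore(2004)]{binev2004} P.~Binev and R.~DeVore. Fast computation in adaptive tree approximation. \emph{Numerische Mathematik}, 97, 2004.
\bibitem[Burt et~al.(2019)]{burt2019} D.~R. Burt, C.~E. Rasmussen and M.~van~der Wilk. Rates of convergence for sparse variational Gaussian process regression. \emph{ICML}, 2019.
\bibitem[Burt et~al.(2020)]{burt2020} D.~R. Burt, C.~E. Rasmussen and M.~van~der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR}, 21, 2020.
\bibitem[Cheema and Rasmussen(2024)]{cheema2024} T.~M. Cheema and C.~E. Rasmussen. Integrated variational Fourier features for fast spatial modelling with Gaussian processes. \emph{TMLR}, 2024. arXiv:2308.14142.
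\bibitem[Chen et~al.(2022)]{chen2022} Y.~Chen, E.~N. Epperly, J.~A. Tropp and R.~J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.
\bibitem[Cunningham et~al.(2023)]{cunningham2023} H.~J. Cunningham, D.~A. de~Souza, S.~Takao, M.~van~der Wilk and M.~P. Deisenroth. Actually sparse variational Gaussian processes. \emph{AISTATS}, 2023.
\bibitem[Deng and Moore(1995)]{deng1995} K.~Deng and A.~W. Moore. Multiresolution instance-based learning. \emph{IJCAI}, 1995.
\bibitem[Deville and Till\'e(2004)]{deville2004} J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.
\bibitem[Dutordoir et~al.(2020)]{dutordoir2020} V.~Dutordoir, N.~Durrande and J.~Hensman. Sparse Gaussian processes with spherical harmonic features. \emph{ICML}, 2020.
\bibitem[Dutt and Rokhlin(1993)]{dutt1993} A.~Dutt and V.~Rokhlin. Fast Fourier transforms for nonequispaced data. \emph{SIAM J. Sci. Comput.}, 14, 1993.
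\bibitem[Erd\'elyi et~al.(2020)]{erdelyi2020} T.~Erd\'elyi, C.~Musco and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. \emph{NeurIPS}, 2020.
\bibitem[Gibbs(1997)]{gibbs1997} M.~N. Gibbs. \emph{Bayesian Gaussian Processes for Regression and Classification}. PhD thesis, University of Cambridge, 1997.
\bibitem[Greengard(2021)]{greengard2021} P.~Greengard. Efficient Fourier representations of families of Gaussian processes. arXiv:2109.14081, 2021.
\bibitem[Greengard et~al.(2022)]{greengard2022} P.~Greengard, M.~Rachh and A.~Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.
\bibitem[Guruswami and Sinop(2012)]{guruswami2012} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem[Hensman et~al.(2018)]{hensman2018} J.~Hensman, N.~Durrande and A.~Solin. Variational Fourier features for Gaussian processes. \emph{JMLR}, 18, 2018.
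\bibitem[Khan and Saibaba(2024)]{khan2024} A.~Khan and A.~K. Saibaba. Parametric kernel low-rank approximations using tensor train decomposition. arXiv:2406.06344, 2024.
\bibitem[Kielstra and Lindsey(2024)]{kielstra2024} P.~M. Kielstra and M.~Lindsey. Gaussian process regression with log-linear scaling for common non-stationary kernels. arXiv:2407.03608, 2024.
\bibitem[Litterer and Lyons(2012)]{litterer2012} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22, 2012.
\bibitem[Maalouf et~al.(2019)]{maalouf2019} A.~Maalouf, I.~Jubran and D.~Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019.
\bibitem[Musco and Musco(2017)]{musco2017} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem[Musco and Sheth(2024)]{musco2024} C.~Musco and K.~Sheth. Sublinear time low-rank approximation of Toeplitz matrices. \emph{SODA}, 2024.
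\bibitem[Razborov(1992)]{razborov1992} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106, 1992.
\bibitem[Sch\"afer et~al.(2021)]{schafer2021} F.~Sch\"afer, T.~J. Sullivan and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.
\bibitem[Shustin and Avron(2022)]{shustin2022} P.~F. Shustin and H.~Avron. Gauss-Legendre features for Gaussian process regression. \emph{JMLR}, 23, 2022.
\bibitem[Tao and Vu(2006)]{tao2006} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[Terenin et~al.(2022)]{terenin2022} A.~Terenin, D.~R. Burt, A.~Artemev, S.~Flaxman, M.~van~der Wilk, C.~E. Rasmussen and H.~Ge. Numerically stable sparse Gaussian processes via minimum separation using cover trees. arXiv:2210.07893, 2022.
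\bibitem[Titsias(2009)]{titsias2009} M.~Titsias. Variational learning of inducing variables in sparse Gaussian processes. \emph{AISTATS}, 2009.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wilson and Adams(2013)]{wilson2013} A.~G. Wilson and R.~P. Adams. Gaussian process kernels for pattern discovery and extrapolation. \emph{ICML}, 2013.
\bibitem[Yadav et~al.(2021)]{yadav2021} M.~Yadav, D.~Sheldon and C.~Musco. Faster kernel interpolation for Gaussian processes. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix

\section{Computation}\label{app:comp}

We use a working accuracy $\varepsilon=\Gamma^{-a}$. The numerical errors below have the form $\Ot(\Gamma^{b}\varepsilon^{1/2})$ or smaller, where $b$ does not depend on $a$ and the hidden constant is polynomial in $a$. A sufficiently large constant $a$ therefore makes them smaller than any required inverse power of $\Gamma$.

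\begin{lemma}\label{lem:stable}
Let $Q=C^\top C$, where $C$ has $R$ rows, and put $G=CC^\top$ and $\bar y=Cy$. Given $\|y\|^2$, and given $G$, $\bar y$ and $\tr K$ with entrywise error $\epsilon\le1/(2R)$, we can compute $\F$ with error $O(R^2\Gamma^3\epsilon)$ in time $O(R^3)$.
\end{lemma}
\begin{proof}
By the Woodbury identity and the determinant lemma,
\[
2\F=-\log|I+G|+\bar y^\top(I+G)^{-1}\bar y+\tr G-\tr K-\|y\|^2-N\log2\pi .
\]
The symmetrised error in $G$ has norm at most $R\epsilon\le1/2$, while $I+G\succeq I$. Also $\|\bar y\|^2\le\|y\|^2\tr K\le\Gamma^3$. Hence each term changes by $O(R^2\Gamma^3\epsilon)$.
\end{proof}

The same quantities give the optimal variational distribution, which in whitened coordinates is $\mathcal N((I+G)^{-1}\bar y,(I+G)^{-1})$.

\begin{lemma}\label{lem:rules}
For a node with $n$ points, the all-ones vector can be written as a convex combination of at most $n$ rules in time $\Ot(n)$.
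\end{lemma}
\begin{proof}
Let $d=\dim\Pol_{2p}=\Ot(1)$. The \emph{moments} of a vector $v$ are the sums $\sum_iv_i\pi(x_i)$ for $\pi\in\Pol_{2p}$. If $v\ge0$ has more than $d$ non-zero entries, some non-zero vector on its support has zero moments. Subtracting a suitable multiple of it removes an entry and keeps $v\ge0$. So a non-negative vector with at most $2d$ non-zero entries can be \emph{reduced} to one with at most $d$, with the same moments and no new support, in time $O(d^4)$.

We maintain a vector $\rho\ge0$ whose moments are $m$ times those of $\mathbf 1$, starting from $\rho=\mathbf 1$ and $m=1$. We also maintain a balanced binary tree. Its leaves hold the coordinates of $\rho$, and each other node holds the reduction of the sum of its children. Thus the root holds a vector $v$ with the moments of $\rho$, supported within the support of $\rho$.

While $\rho\ne0$ we have $m>0$, and $v/m$ is a rule. Let $\theta=\min_{v_i>0}\rho_i/v_i$. Then $0<\theta\le1$, because $v$ and $\rho$ have the same total mass. Output $v/m$ with coefficient $\theta m$, replace $(\rho,m)$ by $(\rho-\theta v,(1-\theta)m)$, and update the ancestors of the at most $d$ changed leaves. Each round costs $\Ot(1)$ and removes an entry of $\rho$. At the end the outputs sum to $\mathbf 1$, and comparing masses shows that their coefficients sum to one.
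\end{proof}

Each point lies in $J+1$ nodes, so the whole precomputation of Section~\ref{sec:main} costs $\Ot(N)$. A rule is drawn by binary search in $\Ot(1)$ time.

Call a point $z$ \emph{far} from a node $c$ if $c$ has level $J$, or if the $\ell^\infty$ distance from $z$ to $c$ is at least the side of $c$. At each level, $z$ is far from all but at most $3^D$ nodes. By A3 and Cauchy--Schwarz, $k(\cdot,z)$ varies by at most $\Gamma2^{-J/2\kappa}$ on a cube of level $J$. Using A1 and A2, we can therefore fix $p,J=O(\log\Gamma)$ so that for every regular $k$,
\begin{equation}\label{eq:far}
k(x,x),\ \text{and }k(x,z)\text{ for each }z\text{ far from }c,\ \text{are within }\varepsilon\text{ of }\Pol_p\text{ as functions of }x\in c.
\end{equation}

\begin{lemma}\label{lem:sums}
Let $k$ be regular, let $c$ be a node and let $z,z'\in[0,1)^D$. Let $g\in\Pol_p$ be bounded by $1$ on the data in $c$, with each value there available in $\Ot(1)$ time. Then the sums over $x_n\in c$ of
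\[
k(x_n,x_n),\qquad g(x_n)k(x_n,z),\qquad k(x_n,z)k(x_n,z'),\qquad y_nk(x_n,z)
\]
can be computed with error $O(\Gamma^2\varepsilon)$ in time $\Ot(1)$. Only the last uses $y$.
\end{lemma}
\begin{proof}
Descend from $c$, stopping at nodes from which both $z$ and $z'$ are far. This partitions the data in $c$ into $O(J)$ nodes $c'$. By \eqref{eq:far}, each of the first three summands is within $O(\Gamma\varepsilon)$ of $\Pol_{2p}$ on the data in $c'$. Any stored rule $w$ for $c'$ is exact on $\Pol_{2p}$, and its total mass is the number of points in $c'$. Applying these rules gives a total error of $O(N\Gamma\varepsilon)$.

For the last sum, use $\sum_nw_n(P_{c'}y)_nk(x_n,z)$ on $c'$. This is exact when $k(\cdot,z)$ is replaced by an element of $\Pol_p$. Since $\|P_{c'}y\|_w\le\|y\|_{c'}$, Cauchy--Schwarz bounds the total error by $2\varepsilon\sqrt N\|y\|$.
\end{proof}

\begin{lemma}[Fourier tables]\label{lem:table}
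Let $n\le\Gamma$ points $x_i$ lie in a cube of side $s\le1$, with coefficients $\alpha_i$, and let $\epsilon=\Gamma^{-O(1)}$. In time $\Ot(n+(1+sB)^D)$ we can build a table that returns $\sum_i\alpha_ie^{2\pi i\omega^\top x_i}$, for any $\|\omega\|_\infty\le2B$, with error $\epsilon\sum_i|\alpha_i|$ in time $\Ot(1)$.
\end{lemma}
\begin{proof}
Translate and rescale to the unit cube, so that $\|\omega\|_\infty\le2sB$. Let $L$ be the least power of two exceeding $1+2sB$. Write $x=(g+v)/L$ and $\omega=m+\theta$, with $g,m$ integer vectors and $v,\theta\in[0,1)^D$. Then
\[
\omega^\top x=m^\top g/L+(m/L)^\top v+\theta^\top x ,
\]
and the last two terms are $O(D)$. Expand their exponential to order $O(\log\Gamma)$. This gives $\Ot(1)$ terms, each a monomial in $(m/L,\theta)$ times a monomial in $(v,x)$. For each term, the sum over the points is a discrete Fourier transform of size $L^D$ evaluated at $m$ modulo $L$. We compute these transforms by the FFT and store them.
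\end{proof}

\section{Convergence for regular and quasi-periodic priors}\label{app:regular}

Throughout this appendix $\lambda=\Gamma^{-3}$, so that $N\lambda\le\delta/4$ and $N^2\lambda\le\delta$. We use the following result of \citet{guruswami2012}, written in terms of the Gram matrix. If $A$ is an $N\times N$ positive definite matrix and $M\le m\le N$, there is a set $Z$ of $m$ indices with
\begin{equation}\label{eq:gs}
\tr\big(A-A_{:Z}A_{ZZ}^{-1}A_{Z:}\big)\le\frac{m+1}{m+1-M}\sum_{i>M}\lambda_i(A).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Apply \eqref{eq:gs} to $A=K+\lambda I$ with $m=2M$, or take all the indices if $2M>N$. The left side is then at most $2(\delta+N\lambda)$. Put
\[
Q_0=K_{:Z}(K_{ZZ}+\lambda I)^{-1}K_{Z:}\preceq K .
\]
For $n\notin Z$, the entry $(K-Q_0)_{nn}$ is at most the corresponding diagonal entry in \eqref{eq:gs}. For $n\in Z$ it is at most $\lambda$, being a conditional variance of $f(x_n)$ given an observation of it with noise variance $\lambda$. So $\tr(K-Q_0)\le2\delta+3N\lambda$.

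Starting from the root, split a node whenever some $x_n$ with $n\in Z$ is not far from it. This splits at most $3^DJ|Z|$ nodes. Let $P$ be the block diagonal projection with blocks $P_c$ over the resulting cut. By \eqref{eq:far}, each column of $(I-P)K_{:Z}$ has squared norm at most $N\varepsilon^2$. Therefore
\[
\sum_ce(c)=\tr\big((I-P)K\big)\le\tr(K-Q_0)+\lambda^{-1}\|(I-P)K_{:Z}\|_F^2\le2\delta+3N\lambda+N^2\varepsilon^2/\lambda\le3\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The error of a rule.} Let $w$ be a rule for $c$. The inner products of $\|\cdot\|_w$ and $\|\cdot\|_c$ agree on $\Pol_p$. Hence the $w$-weighted least squares polynomial fit to $f$ is $\Pi f=P_c(w\circ f)$, where $\circ$ is the entrywise product. Define
\[
\Delta(c)=\E_f\big[\|f-\Pi f\|_c^2+\|f-\Pi f\|_w^2\big]\ge0 .
\]
We have $\|f-\Pi f\|_w^2=\|f\|_w^2-\|\Pi f\|_c^2$. Expanding the other square, the terms $\|\Pi f\|_c^2$ cancel, and
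\begin{equation}\label{eq:Delta}
\Delta(c)=\sum_{x_n\in c}(1+w_n)k(x_n,x_n)-2\sum_iw_i\sum_{x_n\in c}[P_c]_{ni}\,k(x_n,x_i).
\end{equation}
This is affine in $w$, and $\E\,w=\mathbf 1$. So over the random rule,
\begin{equation}\label{eq:mean}
\E\,\Delta(c)=2e(c).
\end{equation}
Each column of $P_c$ lies in $\Pol_p$ and has entries bounded by $1$. By Lemma~\ref{lem:sums}, we can compute \eqref{eq:Delta} in $\Ot(1)$ time with error $O(\Gamma^3\varepsilon)$. Adding the error bound gives an estimate $\hat\Delta(c)\ge\Delta(c)$.

\emph{The algorithm.} A \emph{trial} with guess $M\le2N$ sets $n_0=2\cdot3^DJM$ and $\tau=\delta/n_0$. By the choice of $\varepsilon$, the sum of $\hat\Delta-\Delta$ over all nodes is at most $\tau/2$.

The trial starts at the root. At each node that it visits, it draws an independent rule and computes $\hat\Delta(c)$. It splits the node, and visits the children, if $\hat\Delta(c)>\tau$ and the level is below $J$. It gives up if it needs more than $49(J+1)n_0$ splits. Otherwise it finds the cut of the explored tree that minimises $\sum_c\hat\Delta(c)$, by one pass from the leaves to the root. It \emph{succeeds}, and returns this cut and its rules, if the minimum is at most $26\delta$.

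A trial takes time $\Ot(M)$, returns $\Ot(M)$ points and does not use $y$. We run $2\lceil\log_2\Gamma\rceil$ trials for each of $M=1,2,4,\dots$ until one succeeds, and stop increasing $M$ once $M\ge N$. Every output satisfies
\begin{equation}\label{eq:cert}
\Delta:=\sum_{c\in\text{cut}}\Delta(c)\le26\delta .
\end{equation}

\emph{Running time.} It suffices to show that a trial with $M\ge M_\star$ succeeds with probability at least $1/2$. The algorithm then stops at some $M<2M_\star$, except with probability $\Gamma^{-2}$.

Imagine that rules are drawn at all nodes in advance. Let $\mathcal T_0$ be the subtree from Lemma~\ref{lem:structure}, which has at most $n_0$ internal nodes. Let $V_0$ be the sum of $\Delta(c)$ over its leaves, and let $V$ be the sum over its leaves and all their descendants. A polynomial on a node restricts to a polynomial on each child, so the sum of $e$ over the children of $c$ is at most $e(c)$. By \eqref{eq:mean}, $\E V_0\le6\delta$ and $\E V\le6(J+1)\delta$. By Markov's inequality, with probability at least $1/2$,
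\[
V_0\le24\delta\qquad\text{and}\qquad V\le24(J+1)\delta .
\]
Suppose that both hold. Each split node has $\Delta(c)>\tau/2$, and is either internal to $\mathcal T_0$ or counted in $V$. So there are at most $n_0+2V/\tau\le49(J+1)n_0$ splits, and the trial does not give up.

The leaves of the intersection of $\mathcal T_0$ with the explored tree form a cut. Each is either a leaf of $\mathcal T_0$, or an internal node of $\mathcal T_0$ that was not split and so has $\hat\Delta(c)\le\tau$. This cut has $\sum_c\hat\Delta(c)\le V_0+\tau/2+n_0\tau\le26\delta$, so the trial succeeds.

\emph{Part (a).} Fix the output. On each node of the cut, two applications of Pythagoras' theorem give
\[
\|y-P_cy\|_c^2+\|P_cy-f\|_w^2=\|y-P_cy\|_c^2+\|P_cy-\Pi f\|_c^2+\|f-\Pi f\|_w^2=\|y-\Pi f\|_c^2+\|f-\Pi f\|_w^2 .
\]
Thus \eqref{eq:pseudo} equals $\mathcal N(y\,|\,\Pi f,I)\exp(-\frac12\sum_c\|f-\Pi f\|_w^2)$, whose integral over $y$ is at most one. With $U=\Lcal-\tilde\Lcal$, it follows that $\E_ye^{-U}\le1$, and so $\E_yU\ge0$.

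Let $\ell$ be the true likelihood. Since the noise is centred and independent of $f$, we have $\E\log(\ell/\tilde\ell)=\Delta/2$ under \eqref{eq:model}. Bayes' rule turns this into
\[
\E_yD_{KL}\big(p(f|y)\,\|\,\tilde p(f|y)\big)+\E_yU=\Delta/2 .
\]
Both terms are non-negative, so each is at most $13\delta$ by \eqref{eq:cert}. Put $U_-=\max(-U,0)$. The inequality $U_-^2/2\le e^{-U}-1+U$ gives $\E U_-^2\le\Delta$. Hence
\[
\E|U|=\E U+2\,\E U_-\le\Delta/2+2\sqrt\Delta\le13\delta+11\sqrt\delta .
\]

\emph{Part (b).} The trace $t$ is the least total mean squared error of any predictor of $(f(x_n))_n$ from $u$. Use the predictor $P_c(w\circ u)$ on each node. The weights sum to $N$ over the cut, so
\[
t\le\sum_c\E\|f-\Pi f\|_c^2+\lambda\sum_iw_i^2\le26\delta+\lambda N^2\le27\delta .
\]
Lemma~\ref{lem:sums} at the root gives $\tr K$ and each entry of $K_{uf}K_{fu}$ and $K_{uf}y$ in $\Ot(1)$ time. Let $K_{uu}=LL^\top$ and $C=L^{-1}K_{uf}$. Since $K_{uu}\succeq\lambda I$ and $M\le N$, we obtain $CC^\top$ and $Cy$ with entrywise error $O(\Gamma^6\varepsilon)$. Lemma~\ref{lem:stable} completes the proof.
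\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Let $K_h$ be the matrix of $k_h$, and let $E_h=\mathrm{diag}(e^{2\pi i\omega_h^\top x_n})$. Then
\[
K=\tfrac12\sum_h(E_hK_hE_h^*+E_h^*K_hE_h)\succeq\tfrac12E_hK_hE_h^*\qquad\text{for each }h .
\]
As $E_h$ is unitary, $\lambda_i(K_h)\le2\lambda_i(K)$. So the benchmark \eqref{eq:mstar} for $k_h$ at tolerance $2\delta$ is at most $M_\star$. Apply Theorem~\ref{thm:main} to each $k_h$ at that tolerance. Except with probability $H\Gamma^{-2}\le1/\Gamma$, each run takes time $\Ot(M_\star)$ and gives a set $Z_h$ of $\Ot(M_\star)$ locations with residual trace $t_h\le54\delta$.

Represent the prior as
\[
f(x)=\sum_h\cos(2\pi\omega_h^\top x)f_h(x)+\sin(2\pi\omega_h^\top x)f_h'(x),
\]
with all $f_h,f_h'\sim\mathcal{GP}(0,k_h)$ independent. Let $u$ collect the values of $f_h$ and $f'_h$ on $Z_h$, with independent jitter of variance $\lambda$. By independence and $\cos^2+\sin^2=1$, we have $t=\sum_ht_h\le54H\delta$.

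Lemma~\ref{lem:sums} gives $\tr K=\sum_h\tr K_h$. Each entry of $K_{uf}K_{fu}$ or $K_{uf}y$ is a combination of at most four sums of the form
\[
\sum_nk_h(x_n,z)k_{h'}(x_n,z')e^{2\pi i\omega^\top x_n}\qquad\text{or}\qquad\sum_ny_nk_h(x_n,z)e^{2\pi i\omega^\top x_n},\qquad\|\omega\|_\infty\le2B .
\]
Partition the data into $O(J)$ nodes as in Lemma~\ref{lem:sums}. On each, replace the kernel factors by their tensor Chebyshev interpolants of degree $p$ in each coordinate. The Lebesgue constant is $\Ot(1)$, so by \eqref{eq:far} each factor changes by $\Ot(\varepsilon)$. In coordinates $\hat x$ that map the node to the unit cube, the interpolants have monomial coefficients of size at most $\Gamma e^{O(p)}=\Gamma^{O(1)}$.

It is therefore enough to store, at every node, the tables of Lemma~\ref{lem:table} for the coefficients $\hat x_n^\alpha$ and $y_n\hat x_n^\alpha$, for all $\alpha\in\{0,\dots,2p\}^D$. We choose their accuracy $\epsilon=\Gamma^{-O(1)}$ after $p$, small enough to absorb the monomial coefficients. The level with side $s$ has at most $\min(N,s^{-D})$ nodes, so its tables cost $\Ot(N+B^D)$. Each sum is now available in $\Ot(1)$ time with error $\Ot(\Gamma^2\varepsilon)$, and we finish as in Theorem~\ref{thm:main}(b).
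\end{proof}

\section{Convergence for stationary priors}\label{app:stat}

Write $l=2j-1$.

\begin{lemma}[Landmarks]\label{lem:landmarks}
In expected time $\Ot(N+T)$ we can find a set $S$ of $\Ot(T^{1/j})$ inputs such that every input has the form
\begin{equation}\label{eq:sum}
x_n=s_1+\dots+s_j-s_{j+1}-\dots-s_l+v,\qquad s_i\in S,\quad\|v\|_\infty\le j/B .
\end{equation}
\end{lemma}
\begin{proof}
Let $g(x)=\lfloor Bx\rfloor\in\{0,\dots,B-1\}^D$. Say that a set \emph{covers} $x$ if $g(x)=\sum_{i\le j}g(s_i)-\sum_{j<i\le l}g(s_i)$ for some elements $s_i$ of the set, repeats allowed. This implies \eqref{eq:sum}, because $Bv$ is then a sum of $j$ fractional parts minus a sum of $j$ fractional parts.

Consider a sequence of $n\ge j$ points, none of which is covered by its predecessors. We claim that its $j$-element subsets have distinct sums of $g$. If two sums agreed, cancelling the common elements would leave two disjoint subsets of some size $1\le i\le j$ with equal sums. The latest element involved would then be a sum of $i$ earlier ones minus a sum of $i-1$ earlier ones. Adding and subtracting an earlier element $j-i$ times shows that it is covered, which is a contradiction. Thus $(n/j)^j\le\binom nj\le(jB)^D$. So any sequence with no element covered by its predecessors has length at most $n_1=j(jB)^{D/j}=O(jT^{1/j})$.

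Let $Y$ be the set of inputs that we have not yet covered, and draw from it independently and uniformly. Let $q_i$ be the expected fraction of $Y$ not covered by the first $i$ draws. This is non-increasing in $i$, and it is the probability that draw $i+1$ is not covered by its predecessors. By the previous paragraph, $\sum_iq_i\le n_1$, and so $q_i\le n_1/i$. By Markov's inequality, $\lceil4n_1\rceil$ draws cover at least half of $Y$ with probability at least $1/2$.

The inputs covered by a batch can be found in time $\Ot(N+T)$, using $l-1$ convolutions of indicator arrays of side $O(jB)$. We repeat until a batch covers half of $Y$, add that batch to $S$, and remove the covered inputs from $Y$. After at most $1+\log_2N$ such batches, $Y$ is empty.
\end{proof}

We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012} in the following form. Let $X_1,\dots,X_n$ be independent $R\times R$ Hermitian matrices with $0\preceq X_i\preceq LI$ and $\E X_i=I$. Then $n^{-1}\sum_iX_i\succeq I/2$, except with probability at most $Re^{-n/8L}$.

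\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We store the data, $\|y\|^2$, the landmarks $S$, and the tables of Lemma~\ref{lem:table} for
\begin{equation}\label{eq:tables}
\sum_ne^{2\pi i\omega^\top x_n}\qquad\text{and}\qquad\sum_ny_ne^{2\pi i\omega^\top x_n},
\end{equation}
with accuracy $\eta$. Write $e_x(\xi)=e^{2\pi i\xi^\top x}$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\Lambda,\mu)$. The Gram matrix of the $e_{x_n}$ is $K^\Lambda$, which is real by symmetry, and its entries are values of \eqref{eq:oracle}. We may assume $\mu(\Lambda)>0$, since otherwise no inducing variables are needed.

\emph{Step 1: pivots.} Run pivoted Cholesky on $K^\Lambda_{SS}+\eta I$, continuing while some residual diagonal entry exceeds $4\eta$. Let $Z$ be the set of pivots and $m=|Z|$. By interlacing, at most $r$ eigenvalues of $K^\Lambda_{ZZ}$ exceed $\eta$, and all are at most $\tr K\le\Gamma^2$. The determinant is the product of the pivots, so
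\[
(4\eta)^m\le|K^\Lambda_{ZZ}+\eta I|\le(2\eta)^m(\Gamma^2/\eta)^r .
\]
Hence $m\le r\log_2(\Gamma^2/\eta)=O(r\log\Gamma)$, and this step costs $\Ot(T^{1/j}r^2)$.

The residual diagonal entry at $s\notin Z$ is $\eta+\min_\alpha\{\|e_s-\sum_{z\in Z}\alpha_ze_z\|_\mu^2+\eta\|\alpha\|_2^2\}$. If $Z$ is empty, add any landmark to it, so that $m\ge1$. Every $s\in S$ now has an approximant $\hat e_s=\sum_{z\in Z}\alpha_ze_z$ with
\begin{equation}\label{eq:pivot}
\|e_s-\hat e_s\|_\mu\le\sqrt{3\eta},\qquad\sup_\xi|\hat e_s(\xi)|\le\|\alpha\|_1\le\sqrt{3m}.
\end{equation}
If $(3m)^l\ge N$, we perform exact inference. Its cost $O(N^3)=O((3m)^{6j-3})$ is within the claimed bound, and it has $t=0$ and $\F=\Lcal$. From now on we assume $(3m)^l<N$.

\emph{Step 2: inducing points on a sumset.} Interpolate $v\mapsto e_v(\xi)$ on a tensor Chebyshev grid $\mathcal G\subset[-j/B,j/B]^D$, with $O(j+\log\Gamma)$ nodes in each coordinate. For $\xi\in\Lambda$, the phase varies by at most $4\pi j$ along each coordinate of this cube. So for every $v$ in the cube there are coefficients $L_g(v)$, independent of $\xi$, with
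\begin{equation}\label{eq:cheb}
\sup_{\xi\in\Lambda}\Big|e_v(\xi)-\sum_{g\in\mathcal G}L_g(v)e_g(\xi)\Big|\le\sqrt\eta,\qquad\sum_g|L_g(v)|=\Ot(1).
\end{equation}
Define
\[
Z'=\{z_1+\dots+z_j-z_{j+1}-\dots-z_l+g:\ z_i\in Z,\ g\in\mathcal G\},\qquad R=|Z'|=\Ot(m^l),
\]
and let $\psi(\xi)$ be the row vector $(e_z(\xi))_{z\in Z'}$. Note that $R=\Ot(N)$.

By \eqref{eq:sum}, $e_{x_n}=e_{s_1}\cdots e_{s_j}\,\overline{e_{s_{j+1}}}\cdots\overline{e_{s_l}}\,e_v$. Replace the first $l$ factors one at a time using \eqref{eq:pivot}, and then the last using \eqref{eq:cheb}. The factors not yet replaced have modulus one, so each replacement changes the product by at most $(3m)^{l/2}\sqrt\eta\le\sqrt{N\eta}$ in $\|\cdot\|_\mu$. The final product has the form $\psi b_n$, with $\|b_n\|_1=\Ot((3m)^{l/2})=\Ot(\sqrt N)$. Therefore
\begin{equation}\label{eq:bn}
\|e_{x_n}-\psi b_n\|_\mu^2+\eta\|b_n\|_2^2=\Ot(N\eta)\qquad\text{for every }n .
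\end{equation}
The algorithm never computes the $b_n$.

Write $f$ as the sum of a process $f_\Lambda$ with spectral measure $\mu|_\Lambda$ and an independent remainder. Let $u$ be $f_\Lambda(Z')$ with independent jitter of variance $\eta$. Its covariance is
\[
W=\int_\Lambda\psi^*\psi\,d\mu+\eta I,
\]
which is real. Write $\|b\|_W^2=b^*Wb$. Let $\beta_n$ be the $n$th column of $W^{-1}K_{uf}$. It minimises the left side of \eqref{eq:bn} over $b_n$, and the minimum is the conditional variance of $f_\Lambda(x_n)$ given $u$. Hence
\begin{equation}\label{eq:beta}
t\le N\mu(\R^D\setminus\Lambda)+\Ot(N^2\eta),\qquad\|\beta_n-b_n\|_W^2=\Ot(N\eta).
\end{equation}
The second bound holds because the quadratic in \eqref{eq:bn} exceeds its non-negative minimum by exactly $\|b_n-\beta_n\|_W^2$. The first bound proves the claim about $t$.

\emph{Step 3: sampling frequency bins.} By $O(\log\Gamma)$ rounds of bisection, partition $\Lambda$ implicitly into bins of side at most $\sqrt{\eta/\Gamma}$. Let $\tilde e_x$ be equal on each bin to the value of $e_x$ at its centre. Since $x_n\in[0,1)^D$ and $\mu(\Lambda)\le\Gamma$, we have $\|e_{x_n}-\tilde e_{x_n}\|_\mu^2=O(\eta)$. So \eqref{eq:bn} also holds with $\tilde e_{x_n}$ in place of $e_{x_n}$.

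For a box $A\subseteq\Lambda$, put $W_A=\int_A\psi^*\psi\,d\mu$ and $\pi(A)=\tr(W^{-1}W_A)$. This is additive in $A$, its total $d=\pi(\Lambda)$ is at most $R$, and it is computed from $R^2$ values of \eqref{eq:oracle}. Since $\tr W_A=R\mu(A)$ and $\|W\|\le2R\Gamma$,
\begin{equation}\label{eq:pi}
\pi(A)\ge\mu(A)/(2\Gamma).
\end{equation}
Draw $n_2=\Theta(R\log\Gamma)$ independent bins $A_i$ with probabilities $\pi(A)/d$, by descending through the bisections. This costs $\Ot(R^3)$ in total. Let $\xi_i$ be the centre of $A_i$, and set
\[
\nu_i=\frac{d}{n_2\,\pi(A_i)}\,\mu|_{A_i},\qquad\hat\mu=\sum_i\nu_i,\qquad\hat W=\int\psi^*\psi\,d\hat\mu+\eta I .
\]
By \eqref{eq:pi}, every bin of positive mass can be drawn, so $\E\hat\mu=\mu|_\Lambda$. The matrix $W^{-1/2}\hat WW^{-1/2}$ is an average of $n_2$ independent positive semidefinite matrices, each with mean $I$ and norm at most $d+1$. By the matrix Chernoff bound, $\hat W\succeq W/2$ except with probability $1/(2\Gamma)$.

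Let $\hat\beta_n$ minimise $\|\tilde e_{x_n}-\psi b\|_{\hat\mu}^2+\eta\|b\|_2^2$ over complex $b$. Explicitly,
\begin{equation}\label{eq:hatbeta}
\hat\beta_n=\sum_{i=1}^{n_2}\phi_i\,e^{2\pi i\xi_i^\top x_n},\qquad\phi_i=\hat W^{-1}\int\psi^*d\nu_i .
\end{equation}
The vectors $\phi_i$ do not depend on $n$, and are computed in time $\Ot(R^3)$. As for \eqref{eq:beta},
\[
\|\hat\beta_n-b_n\|_{\hat W}^2\le\|\tilde e_{x_n}-\psi b_n\|_{\hat\mu}^2+\eta\|b_n\|_2^2 .
\]
The sum of the right side over $n$ has mean $\Ot(N^2\eta)$. Apply Markov's inequality at level $1/(2\Gamma)$, and combine it with $\hat W\succeq W/2$ and \eqref{eq:beta}. With probability at least $1-1/\Gamma$,
\begin{equation}\label{eq:close}
\hat W\succeq W/2\qquad\text{and}\qquad\sum_n\|\hat\beta_n-\beta_n\|_W^2=\Ot(\Gamma^3\eta).
\end{equation}

\emph{Step 4: table look-up.} Assume \eqref{eq:close}, and factorise $W=LL^\top$. Let $C$ and $\hat C$ have columns $L^\top\beta_n$ and $L^\top\hat\beta_n$. Then $Q=C^\top C$, $\|C\|_F^2\le\tr K\le\Gamma^2$ and $\|C-\hat C\|_F^2=\Ot(\Gamma^3\eta)$. So $\hat C\hat C^*$ and $\hat Cy$ approximate $CC^\top$ and $Cy$ with entrywise error $\Ot(\Gamma^3\sqrt\eta)$.

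By \eqref{eq:hatbeta}, $\hat C=\Theta\Phi$, where $\Theta$ has columns $L^\top\phi_i$ and $\Phi_{in}=e^{2\pi i\xi_i^\top x_n}$. The entries of $\Phi\Phi^*$ and $\Phi y$ are the sums \eqref{eq:tables} at $\omega=\xi_i-\xi_{i'}$ and $\omega=\xi_i$. We read them from the tables with error $\Gamma\eta$, and form $\hat C\hat C^*$ and $\hat Cy$ in time $\Ot(R^3)$.

It remains to bound the amplification of the table errors. Put $h=\int\psi^*d\nu_i$. Cauchy--Schwarz gives $hh^*\preceq\nu_i(\Lambda)\hat W$, and so $\|\phi_i\|_{\hat W}^2=h^*\hat W^{-1}h\le\nu_i(\Lambda)$. By \eqref{eq:pi} and $d\le n_2$, we have $\nu_i(\Lambda)\le2\Gamma$. Thus every column of $\Theta$ has squared norm at most $4\Gamma$, and the tables contribute an entrywise error of $O(n_2^2\Gamma^2\eta)$.

Finally, $\tr K=N\,I(\R^D,0)$. Taking real parts and applying Lemma~\ref{lem:stable} gives $\F$ to within $1/\Gamma$, once the constant $a$ is large enough. The total time is $\Ot(T^{1/j}r^2+R^3)$, as claimed. If $\mu$ is supported on $\Lambda$, then \eqref{eq:burt} gives $0\le\Lcal-\F\le\Gamma^{-2}(1+\Gamma)/2\le1/\Gamma$.
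\end{proof}

\end{document}
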